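\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eu}{\mathrm{e}}

\title{Mediated Persuasion Beyond the Binary Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender chooses an experiment about a finite state while a mediator simultaneously chooses how to garble it. Working with pure strategies, we ask when the receiver gains. Kosenko (2020) showed, for two states and two signals, that a mediator who shares the receiver's preferences cannot improve on direct persuasion in the Blackwell order. We prove this for any number of signals if the receiver's utility is strictly convex in beliefs, or if there are two states or two actions. It fails with three states and finitely many actions. We then allow any mediator. With finitely many actions, a unique direct-persuasion outcome and enough signals, some mediator supports a Blackwell improvement that strictly benefits the receiver if and only if some action used in that outcome is certain in no state. Finally, when the sender always wants an approval that the receiver would refuse at the prior, we compute the supremum of her equilibrium payoffs over all mediators and finite signal spaces. It is at least $5/16$ of the value of full information, and no constant above $1/\eu$ can be guaranteed.
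\end{abstract}

\noindent\textbf{JEL Classification}: D82, D83, C72.

\noindent\textbf{Keywords}: persuasion, mediation, garbling, Blackwell order, test design.

\section{Introduction and Literature Setting}

When should a decision maker want her information to pass through someone who can only degrade it? Kosenko (2020) poses this question by placing a mediator between the sender and the receiver of Kamenica and Gentzkow (2011, henceforth KG). The sender picks an experiment, and the mediator picks a garbling without seeing that choice. A garbling destroys information, but it also changes what the sender is willing to provide.

Kosenko's comparisons concern two states, two signals, and a sender whose utility is a monotone step function of the belief. A mediator aligned with the receiver cannot make the outcome Blackwell more informative (his Theorem 3.4), and with two actions no mediator can (his Theorem 3.3). He shows by example that other mediators sometimes can, and leaves open when this happens.

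This paper makes three contributions, each for arbitrary finite state spaces unless stated otherwise.

The first concerns the aligned mediator (Theorem \ref{t:aligned}). The impossibility result holds for any number of signals, with no restriction on the shape of the sender's utility, in three cases: a strictly convex receiver utility, two states, and two actions. In the strictly convex case we characterize all equilibrium outcomes. With three states and finitely many actions the result is false: an aligned mediator can give the receiver her full-information payoff through a strict Blackwell improvement.

The second answers the open question for finitely many actions and enough signals, provided the unmediated outcome is unique, as it is for almost every sender utility (Theorem \ref{t:when}). Some mediator supports a Blackwell improvement that strictly benefits the receiver exactly when some action used in the unmediated outcome has probability below one in every state.

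The third measures the gain when the sender always wants approval and the receiver would reject at the prior (Theorems \ref{t:value} and \ref{t:share}). The receiver gets nothing from direct persuasion, from an aligned mediator, or from any mediator with two signals. We express the supremum of her equilibrium payoffs, over mediators and finite signal spaces, as an explicit two-variable maximum. It is at least $5/16$ of the value of full information, and three signals already secure $1/6$. In some three-state problems it approaches $1/\eu$.

The closest work to the third contribution is Perez-Richet and Skreta (2018, 2022). In their model of observable falsification a designer commits to a test and an agent manipulates its input. For two states they derive an optimal test, which gives the receiver at least half of her full-information payoff, and they also study a three-grade test. We take two ideas from them. A grade that leaves the receiver indifferent deters manipulation, because manipulation devalues it. And an optimal test keeps the agent indifferent across levels of manipulation, which leads to a differential equation. Their optimal test is derived under a restriction that excludes manipulations reversing the meaning of the grades. Our sender is unrestricted and there may be any finite number of states. We find that the guarantee of one half does not survive.

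Random acceptance thresholds also help the receiver in Tsakas, Tsakas and Xefteris (2021), where they come from self-imposed costs rather than noise. The constant $1/\eu$ arises from an indifference construction of the kind in Condorelli and Szentes (2020). Ichihashi (2019) limits what the sender can learn, whereas our sender can condition on the whole state.

Le Treust and Tomala (2019) and Tsakas and Tsakas (2021) study persuasion through a given noisy channel. Aybas and Turkel (2026) study a limit on the number of messages; the solutions of their problem turn out to be the equilibrium outcomes of our strictly convex case. Arieli, Babichenko and Sandomirskiy (2022) characterize the sender's value when mediators move after observing his experiment. They note that the simultaneous game had been analyzed comprehensively only for binary states and signals.

\section{Environment}

The state $\omega$ lies in a finite set $\Omega$ and has a full-support prior $\beta_0$. There are $k\ge2$ \emph{messages} $e\in E$ and $k$ \emph{signals} $s\in S$. The sender (he) chooses $X:\Omega\to\Delta(E)$. At the same time the mediator (it) chooses $\Sigma:E\to\Delta(S)$. We write both as column-stochastic matrices. The receiver (she) observes $X$, $\Sigma$ and the signal, so she faces the experiment $B=\Sigma X$. Unlike Kosenko, we do not tie $k$ to the number of states or actions.

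Utilities $u^S,u^M,u^R$ are functions of the receiver's posterior, and $U^i(B)$ is the expectation of $u^i$ under $B$. We consider two kinds of environment.
\begin{itemize}
\item In a \emph{finite environment} the receiver chooses from a finite set $A$, and $u^S,u^R$ derive from arbitrary payoffs $\tilde u^S(\omega,a),\tilde u^R(\omega,a)$. She follows a fixed deterministic rule that breaks ties in the sender's favor. The \emph{outcome} of an experiment is the resulting map $\Omega\to\Delta(A)$.
\item In a \emph{strictly convex environment} $u^R$ is strictly convex and $u^S$ is bounded and upper semicontinuous.
\end{itemize}
An \emph{equilibrium} is a pair $(X,\Sigma)$ of mutual best responses in pure strategies. The mediator is \emph{aligned} if $u^M=u^R$.

Let $U^*$ be the sender's value without a mediator, and call $B$ \emph{sender-optimal} if $U^S(B)=U^*$. In a finite environment some sender-optimal experiment has at most $\min\{|\Omega|,|A|\}$ signals (KG). We write $B\succeq C$, and say that $B$ \emph{dominates} $C$, if $C=\Gamma B$ for a column-stochastic $\Gamma$ (Blackwell, 1953). This implies $U^R(B)\ge U^R(C)$.

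We will use three elementary facts. The second is the usual observation behind zero-error communication (Shannon, 1956).

\begin{lemma}\label{l:med}
If $X$ is a best response to $\Sigma$, then $(X,\Sigma)$ is an equilibrium for some continuous $u^M$.
\end{lemma}
\begin{proof}
Let $u^M(\beta)$ be minus the distance from $\beta$ to the set of posteriors induced by $\Sigma X$. The mediator then obtains its highest possible payoff. A constant $u^M$ also works.
\end{proof}

\begin{lemma}\label{l:clean}
Suppose $\lambda_1,\dots,\lambda_j\in\Delta(E)$ are such that $\Sigma\lambda_1,\dots,\Sigma\lambda_j$ have pairwise disjoint supports. Then against $\Sigma$ the sender can induce the distribution of posteriors of any experiment $C$ with at most $j$ signals.
\end{lemma}
\begin{proof}
Put $X(\cdot|\omega)=\sum_iC(i|\omega)\lambda_i$. The rows of $\Sigma X$ indexed by $\supp\Sigma\lambda_i$ are proportional to row $i$ of $C$ and add up to it.
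\end{proof}

\begin{lemma}\label{l:tie}
In a finite environment, if $B\succeq C$ and $U^R(B)=U^R(C)$, then $U^S(B)\ge U^S(C)$.
\end{lemma}
\begin{proof}
Facing $B$, the receiver could garble it into $C$ and act as she does under $C$. This earns her $U^R(B)$, so it uses only optimal actions, and it gives the sender $U^S(C)$. Her actual rule picks the optimal action that the sender likes best.
\end{proof}

\subsection{Building Intuition: The KG Example With a Third Signal}

A defendant is guilty with probability $0.3$. The receiver convicts when her belief is at least $1/2$, and the sender wants a conviction. Without a mediator the posteriors are $0$ and $1/2$, and the receiver gains nothing. Now let
\[
\Sigma=\frac1{13}\begin{pmatrix}6&0\\7&3\\0&10\end{pmatrix},
\]
where the columns belong to the messages ``guilty'' and ``innocent'' and a third message copies the second. This is a three-grade test in the spirit of Perez-Richet and Skreta.

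If the sender reports truthfully, the posteriors are $1$, $1/2$ and $0$, and he earns $6/13$. Under any other report the middle signal leads to acquittal. The outer signals reveal the message. At most one of the two messages can lead to conviction, and it then has probability at most $0.6$. A deviation therefore earns at most $0.6\cdot10/13=6/13$.

So truth-telling is a best response. The resulting experiment strictly dominates the unmediated one, and the receiver obtains $6/13$ of the value of full information. An aligned mediator would not support this, since it would rather pass the truthful report on.

\section{Comparing Equilibrium Outcomes}

\subsection{The Aligned Mediator}

\begin{theorem}\label{t:aligned}
Let $u^M=u^R$.
\begin{enumerate}
\item[(i)] In a strictly convex environment, a distribution of posteriors arises in equilibrium if and only if, for some $j\le k$, it is best for the sender among the Bayes-plausible distributions with at most $j$ support points.
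\item[(ii)] In a finite environment with $|\Omega|=2$ or $|A|=2$, every equilibrium either gives the receiver her no-information payoff or is sender-optimal.
\item[(iii)] In the settings of both (i) and (ii), an equilibrium experiment that dominates a sender-optimal experiment is itself sender-optimal.
\end{enumerate}
\end{theorem}

Part (iii) says that an aligned mediator produces no Blackwell improvement that the sender would not have been willing to make alone. It extends Kosenko's Theorem 3.4, and parts (i) and (ii) extend the description of aligned outcomes that follows his proof.

\begin{proof}
The mediator can pass the message on unchanged, so in any equilibrium
\begin{equation}\label{e:lossless}
U^R(\Sigma X)=U^R(X).
\end{equation}
Below, $e$ ranges over messages of positive probability, and $\beta_e,\beta_s$ denote the posteriors given $e$ and $s$.

(i) Consider an equilibrium with exactly $j$ distinct posteriors. Each $\beta_s$ is an average, with positive weights, of those $\beta_e$ with $\Sigma(s|e)>0$. By \eqref{e:lossless} and strict convexity, $\beta_e=\beta_s$ whenever $\Sigma(s|e)>0$. Choose one message for each of the $j$ posteriors. Their columns in $\Sigma$ have disjoint supports. By Lemma \ref{l:clean} the sender can induce every Bayes-plausible distribution with at most $j$ points, so the equilibrium distribution is best among these.

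Conversely, let $X$ induce such an optimum using the first $j$ messages. Let $\Sigma$ transmit these messages unchanged and send all others to the first signal. The mediator loses no information, and the sender cannot induce more than $j$ posteriors. This is an equilibrium.

(ii) Let $A_e$ be the set of optimal actions at $\beta_e$. By \eqref{e:lossless}, the action taken at $s$ belongs to $A_e$ whenever $\Sigma(s|e)>0$. If one action lies in every $A_e$, the receiver gets her no-information payoff.

Otherwise two of the sets $A_e$ are disjoint. This is clear if $|A|=2$. If $|\Omega|=2$, take the lowest and the highest $\beta_e$: an action optimal at both is optimal at every belief between them. The columns of these two messages have disjoint supports. Two signals suffice to attain $U^*$, so by Lemma \ref{l:clean} the sender earns $U^*$.

(iii) Let the equilibrium experiment $B$ dominate a sender-optimal $C$. In the setting of (ii), the only case to consider is that $B$ gives the no-information payoff. Then so does $C$, and Lemma \ref{l:tie} applies.

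In the setting of (i), let $B$ have $j$ distinct posteriors. The posteriors $\gamma_i$ of $C$ are averages of these, so they span a linear space of dimension at most $j$. The linear program
\[
\max\Big\{\sum_i p_iu^S(\gamma_i):\ p\ge0,\ \sum_ip_i\gamma_i=\beta_0\Big\}
\]
has value $U^*$ and a basic optimal solution with at most $j$ positive weights. The proof of (i) shows that the sender can induce that solution. Hence $U^S(B)=U^*$.
\end{proof}

\subsection{Two Examples Where an Aligned Mediator Helps}

Both examples have three equally likely states and $k=3$.

\paragraph{Three actions.} Part (ii) fails as soon as $|\Omega|=|A|=3$. Let the payoffs in states $1,2,3$ be
\[
\begin{array}{c|ccc}
&a&b&c\\\hline
\text{receiver}&(0,0,0)&(-2,-1,5)&(-1,-1,3)\\
\text{sender}&(0,0,-3)&(0,-3,0)&(1,-3,0)
\end{array}
\]
Without a mediator the sender earns $1/3$, the most possible. He pools state 1 with half of state 3 to induce $c$, and reveals the rest. Every sender-optimal experiment thus induces $c$ in state 1, and the receiver gets less than under full information.

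Now let the mediator merge the first two messages, so that the sender can induce at most two actions. If he does not induce $c$, he earns at most $0$. If he does not induce $a$, state 2 makes his payoff negative. If he induces only $a$ and $c$, the receiver's preference for $c$ over $b$ requires $\Pr(c|3)\le\Pr(c|1)/2\le1/2$, and state 3 makes his payoff negative. Revealing whether the state is 3 earns him $0$ and is therefore a best response. It gives the receiver her full-information payoff, so the aligned mediator does not deviate either.

\paragraph{A Blackwell improvement.} Part (iii) fails in finite environments with three states. For a belief $\beta=(\beta_1,\beta_2,\beta_3)$ put
\[
f_1=2\beta_3-\beta_1,\quad f_2=\beta_3-\beta_2,\quad f_3=3\beta_3-\beta_1,\quad f_4=6\beta_3-\beta_2 .
\]
Sixteen ordinary actions give the receiver $\pm f_1\pm f_2\pm f_3\pm f_4$ and give the sender $-18$. Four special actions are listed below. They leave $u^R=\sum_i|f_i|$ unchanged.
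\[
\begin{array}{l|l|c}
\text{receiver's payoff}&\text{optimal exactly on}&\text{sender's payoff}\\\hline
f_3+f_4&G_1=\{(2,1,1)/4\}&1\\
-f_1-f_2&G_2=\{(3,6,1)/10\}&1\\
\sum_if_i-\beta_1-\beta_2&G_3=\{(0,0,1)\}&1\\
-\sum_if_i-\beta_3&G_4=\{\beta:\beta_3=0\}&0
\end{array}
\]
Define
\[
B^*=\begin{pmatrix}2/3&1/3&1/3\\1/3&2/3&1/9\\0&0&5/9\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}2/3&1/3&0\\1/3&2/3&0\\0&0&1\end{pmatrix}.
\]
The posteriors of $B^*$ are the three linearly independent points $G_1,G_2,G_3$. So $B^*$ induces the unique sender-optimal distribution, and $U^*=1$. Splitting the third signal of $\Sigma$ shows that $\Sigma\succeq B^*$.

We claim that $(I,\Sigma)$ is an equilibrium. Since $u^R$ is affine on $G_4$, the receiver gets her full-information payoff, and the mediator is best-responding. She gets strictly less under $B^*$, because $f_1$ has opposite signs in states 1 and 3, which $B^*$ pools. The sender earns $1/3$.

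After any deviation by the sender, the first two rows of the experiment are within a factor of 2 of each other, entry by entry. If these signals occur, their posteriors have the same support, and their odds between any two states differ by a factor of at most 4. The ratio $\beta_3/\beta_2$ differs by a factor of 6 between $G_1$ and $G_2$. Hence signals 1 and 2 cannot land in two different sets $G_i$.

Call a posterior \emph{bad} if it lies in no $G_i$, and let $\epsilon$ be the probability of a bad posterior. The prior is at $\ell_1$-distance at least $1/3$ from every $G_i$. The average posterior on a set of signals of probability $1-p$ is within $2p$ of the prior. There are three cases.
\begin{itemize}
\item If $\epsilon\ge1/18$, the sender earns at most $0$.
\item The case $0<\epsilon<1/18$ cannot occur. If signal 1 or 2 is bad, these two have total probability at most $3\epsilon$. Then signal 3 is within $6\epsilon$ of the prior, so it is bad and has probability above $\epsilon$. If only signal 3 is bad, signals 1 and 2 lie in one convex set $G_i$, yet their average is within $2\epsilon$ of the prior.
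\item If $\epsilon=0$, at most two sets $G_i$ are used. One is $G_3$, since $\beta_3<1/3$ on the others. The other must contain a point with $\beta_1=\beta_2$, so it is $G_4$. The sender earns $1/3$.
\end{itemize}
This proves the claim.

\subsection{When Mediation Raises Informativeness}

We now allow any mediator, in a finite environment. The unmediated problem is the linear program of maximizing the sender's payoff over obedient recommendations $\Omega\to\Delta(A)$. We assume:
\begin{equation}\tag{U}
\text{this program has a unique solution }B^*.
\end{equation}
The feasible polytope does not depend on $\tilde u^S$, so (U) holds for Lebesgue-almost every $\tilde u^S$. Under (U), every sender-optimal experiment has outcome $B^*$. We regard $B^*$ as an experiment whose signals are the $n$ actions it uses.

\begin{defi}
An outcome is \emph{anchored} if each action it uses is taken with probability one in some state.
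\end{defi}

The KG outcome is not anchored, since acquittal is certain in neither state.

\begin{theorem}\label{t:when}
Consider a finite environment satisfying (U).
\begin{enumerate}
\item[(i)] If $B^*$ is anchored, then for every $k$ and every mediator, an equilibrium experiment that dominates $B^*$ has outcome $B^*$.
\item[(ii)] If $B^*$ is not anchored and $k\ge n+|\Omega|$, then for some continuous $u^M$ there is an equilibrium experiment that strictly dominates $B^*$ and gives the receiver a strictly higher payoff.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $B=\Sigma X$ and $B^*=\Gamma B$. For each action $a$ in use choose $\omega_a$ with $B^*(a|\omega_a)=1$. If $B(s|\omega_a)>0$, then $\Gamma(a|s)=1$. So the $n$ columns $B(\cdot|\omega_a)$ have disjoint supports. By Lemma \ref{l:clean} the sender can earn $U^*$. Thus $B$ is sender-optimal and has outcome $B^*$.

(ii) Let $P$ be the convex hull of the columns of $B^*$. Let $\Sigma_0$ be the $n\times r$ matrix whose columns are the $r\le|\Omega|$ vertices of $P$. There is an $X_0$ with $\Sigma_0X_0=B^*$. For $\eta\in(0,1)$ define
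\[
\Sigma_\eta=\begin{pmatrix}(1-\eta)\Sigma_0\\ \eta I_r\end{pmatrix}.
\]
This garbling reveals the message with probability $\eta$. It uses $n+r\le k$ signals, and we let spare messages copy the first column. For $i\in\{S,R\}$,
\begin{equation}\label{e:mix}
U^i(\Sigma_\eta X)=(1-\eta)U^i(\Sigma_0X)+\eta U^i(X).
\end{equation}

\emph{Step 1: for some $\eta$, a best response $X$ to $\Sigma_\eta$ satisfies $U^S(\Sigma_0X)=U^*$.}
This is a perturbation argument familiar from linear programming (Mangasarian and Meyer, 1979). Fix a rule assigning an action to each of the $n+r$ signals. The set of $X$ for which this rule is optimal for the receiver is a polytope that does not depend on $\eta$. On it, the sender's payoff from the rule is linear in $X$ and at most $U^S(\Sigma_\eta X)$. Equality holds for the rule that the receiver actually uses at $X$.

So for every $\eta$ a best response can be found among the finitely many vertices of these polytopes. One vertex $X$ is a best response along a sequence $\eta\to0$. Comparing it with $X_0$ in \eqref{e:mix} and taking limits gives $U^S(\Sigma_0X)=U^*$. Fix this $X$ and an $\eta$ from the sequence.

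\emph{Step 2: the outcome of $X$ is anchored.}
By (U), $\Sigma_0X$ has outcome $B^*$. It has $n$ signals and induces $n$ actions, so $\Pi\Sigma_0X=B^*$ for a permutation matrix $\Pi$. Hence $P\subseteq\Pi P$. Iterating gives $P=\Pi P$, because some power of $\Pi$ is the identity.

The columns of $\Pi\Sigma_0$ are therefore the $r$ distinct vertices of $P$. Each vertex is a column $B^*(\cdot|\omega)$, and a vertex is not a proper mixture of vertices. So each of the $r$ messages is sent with probability one in some state. A receiver who observed the message would thus take each action she uses with probability one in some state.

\emph{Step 3: the receiver gains.}
Since $B^*$ is not anchored, the outcome of $X$ differs from it, and $U^S(X)<U^*$ by (U). As $X\succeq B^*$, Lemma \ref{l:tie} gives $U^R(X)>U^R(B^*)$. By \eqref{e:mix}, $U^R(\Sigma_\eta X)>U^R(B^*)$. Applying $\Pi$ to the first block of signals and $\Pi\Sigma_0$ to the second shows that $\Sigma_\eta X\succeq B^*$. The domination is strict because the receiver's payoff is higher. Lemma \ref{l:med} supplies the mediator.
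\end{proof}

\begin{corollary}
Consider a finite environment with two states that satisfies (U), and let $k\ge4$. Some mediator supports an equilibrium that dominates $B^*$ and strictly benefits the receiver if and only if $B^*$ is neither uninformative nor fully revealing.
\end{corollary}
\begin{proof}
By (U), $n\le2$, and $B^*$ is uninformative exactly when $n=1$. In that case it is anchored. If $n=2$, it is anchored exactly when it reveals the state.
\end{proof}

\section{Binary-Action Model}

We now ask how large the gain can be. In an \emph{approval problem} the receiver approves or rejects. Rejection gives her and the sender $0$. Approval gives him $1$ and gives her $v(\omega)$. If $\E v\ge0$, the sender secures approval by saying nothing. So we assume $\E v<0<\E v^+$, and scale $v$ so that
\[
\E v^+=1,\qquad \E v=-1/\kappa,\qquad \kappa>0 .
\]
The receiver's payoff is then her share of the value of full information. Let $W_k$ be its supremum over all mediators and equilibria with $k$ signals, and let $W=\sup_kW_k$. By Lemma \ref{l:med}, only the sender's incentives constrain $W_k$.

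For $z\in[0,1]$ define
\[
q(z)=\max\{\E x:\ x\in[0,1]^\Omega,\ \E[vx]\ge z\},
\]
the highest approval probability that leaves the receiver $z$. The function $q$ is concave, piecewise linear and nonincreasing, with $0<q<1$. Let $x_z$ be a maximizer. The constraint binds at $x_z$, since otherwise one could move toward $x\equiv1$. In particular, the receiver gets $0$ without a mediator. By Theorem \ref{t:aligned}(ii) she also gets $0$ with an aligned one.

\subsection{Computing the Sender's Best Response}

Let $\mu^+,\mu^-$ be finitely supported distributions on $[0,\infty)$ with means $m^+,m^-$. Put $\alpha=1/(1+\kappa m^++\kappa m^-)$. We build a garbling with two distinct columns, $H$ and $L$. Each $\theta\in\supp\mu^+$ gives an \emph{up} signal, with probabilities
\[
\alpha\mu^+(\theta)(1+\kappa\theta)\ \text{ under }H,\qquad \alpha\mu^+(\theta)\kappa\theta\ \text{ under }L.
\]
Each $\theta\in\supp\mu^-$ gives a \emph{down} signal in the same way, with $\mu^-$ in place of $\mu^+$ and with $H$ and $L$ exchanged. Both columns sum to one. For any distribution $\mu$ on $[0,\infty)$ and $z\in[0,1]$, let
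\[
\Phi_\mu(z)=\int_{[0,z]}\big(q(z)+\kappa\theta\big)\,d\mu(\theta).
\]

\begin{lemma}\label{l:design}
Let $w\in[0,1]$, and let $\mu^+,\mu^-$ be distributions on $[0,\infty)$ with means $m^+,m^-$ and with $\supp\mu^+\subseteq[0,w]$. Suppose that
\begin{equation}\label{e:ic}
\Phi_{\mu^+}(z)\le q(w)+\kappa m^+\quad\text{and}\quad\Phi_{\mu^-}(z)\le q(w)+\kappa m^+\qquad\text{for all }z\in[0,1].
\end{equation}
Put $R=(w-m^+)/(1+\kappa m^++\kappa m^-)$.
\begin{enumerate}
\item[(a)] If both supports are finite, then $W_k\ge R$ for $k=|\supp\mu^+|+|\supp\mu^-|$.
\item[(b)] If both supports lie in $[0,1]$, then $W\ge R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A strategy of the sender amounts to the probability $x(\omega)$ of using column $H$. The up signal $\theta$ has probability $\alpha\mu^+(\theta)(\kappa\theta+x(\omega))$ in state $\omega$. Approving it contributes $\alpha\mu^+(\theta)(\E[vx]-\theta)$ to the receiver's payoff. So it is approved exactly when $\E[vx]\ge\theta$. The same holds for down signals with $1-x$ in place of $x$.

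Since $\E[vx]+\E[v(1-x)]<0$, signals of at most one kind are approved. The sender therefore earns at most $\alpha\Phi_{\mu^+}(z)$ or $\alpha\Phi_{\mu^-}(z)$ for some $z\in[0,1]$. The strategy $x_w$ earns $\alpha(q(w)+\kappa m^+)$, so it is a best response by \eqref{e:ic}. It gives the receiver $R$.

(b) Let $\sigma=q(w)+\kappa m^+$. Round every $\theta$ up to a finite grid of mesh $\epsilon$ that contains $0$, $w$ and $1$. For either distribution, this raises $\Phi(z)$ by at most $\kappa$ times the increase in the mean. So the first inequality in \eqref{e:ic} continues to hold with the new $m^+$, and the new $\Phi_{\mu^-}$ is at most $\sigma+\kappa\epsilon$.

Multiply the rounded $\mu^-$ by $\sigma/(\sigma+\kappa\epsilon)$ and put the remaining mass at $\theta=2$. This restores the second inequality. Apply (a) and let $\epsilon\to0$; both means converge to their original values.
\end{proof}

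\subsection{The Value of the Best Mediator}

Define
\[
\rho(z)=\frac1\kappa\left[\exp\left(\int_0^z\frac{\kappa\,dt}{q(t)+\kappa t}\right)-1\right],
\qquad
c(\sigma)=\max_{0\le z\le1}\{z-\sigma\rho(z)\}.
\]
The function $\rho$ is continuously differentiable, with $\rho(0)=0$, $\rho'>0$ and
\begin{equation}\label{e:ode}
(q(z)+\kappa z)\rho'(z)=1+\kappa\rho(z).
\end{equation}
Differentiating gives $(q+\kappa z)\rho''=-q'\rho'\ge0$ away from the kinks of $q$, so $\rho$ is convex. The function $c$ is continuous, nonnegative and nonincreasing.

\begin{theorem}\label{t:value}
In every approval problem,
\begin{equation}\label{e:value}
W=\max\left\{\frac{w-m}{1+\kappa m+\kappa\,c(q(w)+\kappa m)}\ :\ 0\le m\le w\le1,\ \ m\ge c(q(w)+\kappa m)\right\}.
\end{equation}
The value is approached by equilibria in which the sender uses only two messages.
\end{theorem}

\begin{proof}
The feasible set is compact. It contains $(w,m)=(0,0)$, because $\rho$ is convex and $\rho'(0)=1/q(0)$.

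\emph{Upper bound.} Take an equilibrium with experiment $B$, sender payoff $u$ and receiver payoff $R>0$. Let $T$ be the set of approved signals and $y(\omega)=B(T|\omega)$. Let $H$ and $L$ be columns of $B$ at which $y$ is largest and smallest. Put $\alpha=H(T)-L(T)$. This is positive, since a constant $y$ would give $R\le0$. Define $m,m'\ge0$ and $x\in[0,1]^\Omega$ by
\[
L(T)=\alpha\kappa m,\qquad 1-H(T)=\alpha\kappa m',\qquad y=\alpha(\kappa m+x).
\]
Let $w=\E[vx]$. Then $\alpha=1/(1+\kappa m+\kappa m')$ and $R=\alpha(w-m)$, so $m<w\le1$. Moreover $u\le\alpha\sigma$, where $\sigma=q(w)+\kappa m$.

For each $z\in[0,1]$ the sender can deviate so that the signal has distribution $x_z(\omega)H+(1-x_z(\omega))L$ in state $\omega$. The receiver then earns
\[
r(z)=\sum_s\big(z(H_s-L_s)-L_s/\kappa\big)^+ .
\]
She approves the set $T_z$ of signals for which the expression in parentheses is nonnegative. Except at finitely many $z$, we have $H(T_z)-L(T_z)=r'(z)$ and $L(T_z)=\kappa(zr'(z)-r(z))$. The deviation earns $L(T_z)+q(z)(H(T_z)-L(T_z))$ and is not profitable, so
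\[
(q(z)+\kappa z)r'(z)\le u+\kappa r(z).
\]
Together with \eqref{e:ode}, this shows that $(u+\kappa r)/(1+\kappa\rho)$ is nonincreasing. As $r(0)=0$, we obtain $r\le u\rho\le\alpha\sigma\rho$.

On the other hand, summing only over $T$ gives $r(z)\ge\alpha(z-m)$. Hence $m\ge z-\sigma\rho(z)$ for all $z$, that is, $m\ge c(\sigma)$. Exchanging $H$ and $L$ and summing over the complement of $T$ gives $m'\ge c(\sigma)$ in the same way. So $(w,m)$ is feasible in \eqref{e:value}, and $R$ is at most the objective there.

\emph{Lower bound.} For $t\in[0,1]$ let $\sigma_t=1/\rho'(t)$. Let $\nu_t$ be the distribution on $[0,t]$ with distribution function $\sigma_t\rho'(z)$; it has an atom at $0$. For $z\le t$, integration by parts and \eqref{e:ode} give
\[
\Phi_{\nu_t}(z)=\sigma_t\big[(q(z)+\kappa z)\rho'(z)-\kappa\rho(z)\big]=\sigma_t .
\]
For $z>t$ we have $\Phi_{\nu_t}(z)\le\sigma_t$, as $q$ is nonincreasing. The mean of $\nu_t$ is $t-\sigma_t\rho(t)$, which equals $c(\sigma_t)$ by convexity of $\rho$. Evaluating $\Phi_{\nu_t}$ at $t$ then gives
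\begin{equation}\label{e:sig}
\sigma_t=q(t)+\kappa c(\sigma_t).
\end{equation}

Let $(w,m)$ be feasible and put $\sigma=q(w)+\kappa m$. By \eqref{e:sig},
\[
\sigma-\kappa c(\sigma)\ge q(w)=\sigma_w-\kappa c(\sigma_w).
\]
The map $\sigma\mapsto\sigma-\kappa c(\sigma)$ is strictly increasing, so $\sigma\ge\sigma_w$. By \eqref{e:sig} again, $c(\sigma_w)\le m\le w$. Some mixture $\mu^+$ of $\nu_w$ and the point mass $\delta_w$ therefore has mean $m$. It satisfies $\Phi_{\mu^+}(z)\le\sigma_w\le\sigma$ for $z<w$, and $\Phi_{\mu^+}(z)=q(z)+\kappa m\le\sigma$ for $z\ge w$.

If $\sigma\le\sigma_0$, choose $t\in[0,w]$ with $\sigma_t=\sigma$ and put $\mu^-=\nu_t$. If $\sigma>\sigma_0$, then $c(\sigma)=0$, and we put $\mu^-=\nu_0=\delta_0$. In both cases $\mu^-$ has mean $c(\sigma)$ and $\Phi_{\mu^-}\le\sigma$. Lemma \ref{l:design}(b) completes the proof.
\end{proof}

The distribution $\mu^+$ extends the equalizing construction of Perez-Richet and Skreta. The term $\kappa c$ in the denominator of \eqref{e:value} is the cost of stopping the sender from reversing the meaning of the signals. The upper bound shows that further messages, one for each state for instance, cannot raise the value.

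\subsection{The Share That the Receiver Can Be Guaranteed}

\begin{theorem}\label{t:share}
In every approval problem,
\[
W_2=0,\qquad W_3\ge\frac16,\qquad W\ge\max\left\{\frac5{16},\ \frac1{\eu+2(\eu-2)\kappa}\right\}.
\]
There are three-state problems, one for each $\kappa<1/3$, along which $W\to1/\eu$ as $\kappa\to0$.
\end{theorem}

\begin{proof}
\emph{Two signals.} Suppose the receiver's payoff is positive. Then she approves exactly one signal $s$, and strictly prefers to. Let the sender mix his strategy with a small probability of sending a message that maximizes $\Sigma(s|\cdot)$. The signal is still approved. Its probability rises strictly unless it already equals that maximum in every state. In that case the experiment is uninformative, a contradiction.

\emph{Three signals.} For $\kappa\ge1$ take $w=1$, $\mu^+=(1-1/\kappa)\delta_0+(1/\kappa)\delta_1$ and $\mu^-=\delta_0$. Then $\kappa m^+=1$, and \eqref{e:ic} holds because $q\le1$. Thus
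\begin{equation}\label{e:large}
W_3\ge\tfrac12(1-1/\kappa),
\end{equation}
which is at least $1/6$ for $\kappa\ge3/2$.

For $\kappa\le3/2$ take $w=3/4$ and $\mu^+=\lambda\delta_0+(1-\lambda)\delta_w$, where $\lambda=(1-w+\kappa w)/(1+\kappa w)$. Then $\kappa m^+=\lambda-(1-w)\ge0$. Concavity gives $q(w)\ge(1-w)q(0)$, so for $z<w$
\[
\Phi_{\mu^+}(z)\le\lambda q(0)\le q(w)+\kappa m^+ .
\]
For $z\ge w$ the required inequality holds because $q$ is nonincreasing. Take $\mu^-=\delta_\theta$ with $\theta>1$, so that $\Phi_{\mu^-}=0$. Letting $\theta\downarrow1$ in Lemma \ref{l:design}(a) gives
\[
W_3\ge\frac{3(1+3\kappa)}{16+37\kappa+12\kappa^2}.
\]
This exceeds $1/6$, because $2+17\kappa-12\kappa^2>0$ on $[0,3/2]$.

\emph{Many signals.} Fix $w<1$. Let $\mu^+=\mu^-=\mu$ have density
\[
g(\theta)=\frac{1-w}{(1-\theta)^2(1+\kappa\theta)}\qquad\text{on }(0,w],
\]
with the remaining mass at $0$. This is possible because $\int_0^wg\le w$. Let $m$ be the mean of $\mu$. For $z\le w$, using $q\le1$,
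\[
q(w)+\kappa m-\Phi_\mu(z)=q(w)-q(z)+\int_z^w(q(z)+\kappa\theta)g(\theta)\,d\theta\ \ge\ q(w)-\frac{1-w}{1-z}\,q(z).
\]
The last expression is nonnegative because $q$ is concave and $q(1)\ge0$. So \eqref{e:ic} holds, and $W\ge(w-m)/(1+2\kappa m)$. Partial fractions give
\[
m=\int_0^w\theta g(\theta)\,d\theta=\frac w{1+\kappa}-\frac{1-w}{(1+\kappa)^2}\ln\frac{1+\kappa w}{1-w}.
\]

First take $w=1-1/\eu$. The mean decreases in $\kappa$, so $m\le1-2/\eu$, and $W\ge1/(\eu+2(\eu-2)\kappa)$.

Next take $w=5/8$. The bound is at least $5/16$ exactly when $(1+\kappa w)m\le5/16$. The left side increases in $\kappa$, because $(1+\kappa w)/(1+\kappa\theta)$ does for $\theta\le w$. At $\kappa=8/3$ it equals
\[
\frac5{11}-\frac9{121}\ln\frac{64}9<0.309<\frac5{16}.
\]
This covers $\kappa\le8/3$, and \eqref{e:large} covers $\kappa\ge8/3$.

\emph{Tightness as $\kappa\to0$.} Take three states with probabilities $\kappa$, $1-2\kappa$, $\kappa$, and let $\beta_0(\omega)v(\omega)$ equal $1$, $-1$, $-1/\kappa$ respectively. For $\kappa<1/3$ we have $q(z)=\kappa+(1-2\kappa)(1-z)$. Hence
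\[
h(z):=q(z)+\kappa z=1-\kappa-(1-3\kappa)z\in[2\kappa,1].
\]
At any feasible point of \eqref{e:value}, the objective is at most
\[
w-m\le(q(w)+\kappa m)\rho(w)\le h(w)\rho(w).
\]
Put $\Lambda=-\ln h(w)\le-\ln(2\kappa)$ and $J=\int_0^wdt/h(t)\le\Lambda/(1-3\kappa)$. Since $\rho(w)\le J\eu^{\kappa J}$ and $\Lambda\eu^{-\Lambda}\le1/\eu$,
\[
W\le\frac1\eu\cdot\frac{(2\kappa)^{-\kappa/(1-3\kappa)}}{1-3\kappa}.
\]
This tends to $1/\eu$, as does the lower bound proved above.
\end{proof}

The equality $W_2=0$ is the payoff counterpart, for any number of states, of Kosenko's two-action impossibility theorem. The other bounds show that this impossibility depends on having only two signals.

\section{Concluding Remarks: What Remains to Be Characterized}

In several of the cases studied here, the receiver's prospects turn on whether the sender has noiseless signals at his disposal. With two states or two actions, an aligned mediator that conveys anything useful leaves him two such signals, which is all he needs. A Blackwell improvement on an anchored outcome likewise leaves him enough of them to restore that outcome. When the unique unmediated outcome is not anchored, noise can hold him in place while a little more is revealed.

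Our positive results for general mediators assert that some equilibrium exists for some mediator whose utility depends on beliefs. That mediator need not have a unique best response, and an uninformative equilibrium is always present. Two questions remain open. The worst-case share in approval problems lies between $5/16$ and $1/\eu$, and we have not determined its exact value. And with more than two actions the receiver may gain from an experiment that does not dominate the unmediated one, a possibility that Theorem \ref{t:when} does not address.

\end{document}
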